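# A Square-Root Threshold for History Reuse in Reinforcement Learning under Sparse Model Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider policy tracking in a discounted MDP with $S$ states, where at most an $\epsilon$ fraction of the model entries changes between deployments. Maity, Modak and Toso obtained a loss proportional to $\sqrt\epsilon$ when $S\epsilon\le2$. We determine the minimax loss up to logarithmic factors, in terms of their parameters and the size $p$ of the transition entries that may change. The case $p=1$ is their model, and there we improve their bound by a factor $\sqrt{S/(1-\gamma)}$. Small entries lead to different rates. If transition probabilities are $O(1/S)$ and each state–action pair is sampled about $N\ge1$ times per deployment, the long-run minimax loss is
$$\widetilde\Theta\Big(\min\big\{(\epsilon/N)^{1/3},\ S^{1/4}\sqrt{\epsilon/N},\ 1/\sqrt N\big\}\Big).$$
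For large $N$, history therefore remains useful up to $\epsilon\asymp S^{-1/2}$, and no further, although every transition row may change at every boundary. A learner who is told which entries changed has minimax loss $\widetilde\Theta(\sqrt{\epsilon/N})$. Not knowing the locations thus costs a factor as large as $S^{1/4}$.

## I. Introduction

Old observations of an MDP stay informative when only a few of its entries change. Maity, Modak and Toso [1] exploit this by choosing a history length for each reward entry and each transition row. Their assumption, however, counts changed transition *entries*, and a row has $S$ of them. Once $S\epsilon\ge2$, every row can change at every boundary, and the transition term of their bound no longer benefits from sparsity.

If two entries carry most of the mass of a row, changing them does make its history obsolete. If the row is spread over many successors, most of its history should still be usable. The difficulty is that many individually undetectable changes can add up to reverse the ranking of two actions. This raises the question: *How many entries can change before history becomes useless, and what does it cost not to know which ones they are?*

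**Related Work.** The closest work is [1], whose model we adopt and which gives upper bounds only. Cube-root rates are familiar under variation budgets [2], [3]. Gerogiannis et al. [4] give minimax regret bounds for piecewise stationary MDPs in terms of the number of change times. Their method monitors individual entries but restarts the whole learner after a detection. Chai et al. [5] study transfer between two tasks whose kernels differ sparsely. To our knowledge, neither the threshold nor the cost of unknown locations found here appears in this literature.

The statistical mechanism has a static ancestor. Collier, Comminges and Tsybakov [6] showed that estimating the sum of an $s$-sparse Gaussian mean vector in dimension $D$ has an elbow at $s=\sqrt D$. Our lower bound embeds the random-support argument of [6], [7] in a gradually changing MDP. Our upper bound uses Lepski's selection rule [8], a total-variance argument in the manner of [9], and the leave-one-out technique of [10], [11]. We prove the versions we need. We make two contributions.

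- **Lower bounds.** We bound the loss of every learner from below, with and without knowledge of the change locations, and bound the number of deployments it must retain (Theorem 1).
- **Matching upper bounds.** We show that selecting a history for each transition entry attains these bounds up to logarithmic factors, for every sample size and number of deployments (Theorem 2).

## II. Background and Problem Formulation

Deployment $k=0,1,\ldots$ is an MDP $(\mathcal S,\mathcal A,P_k,R_k,\gamma)$ and supplies $H$ observations. Write $S=|\mathcal S|$, $A=|\mathcal A|$, $d=SA$ and $\Gamma=1/(1-\gamma)$. Rewards are scaled to lie in $[-1,1]$. We denote state–action pairs by $x=(s,a)$ and successors by $y$. Unless stated otherwise, $\lesssim$ hides an absolute constant.

Fix an initial distribution $\rho$. The occupancy and return of a stationary policy are
$$\mu_k^\pi(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\rho,P_k,\pi}(x_t=x),\qquad J_k(\pi)=\Gamma\langle\mu_k^\pi,R_k\rangle.$$
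Its loss is $\ell_k(\pi)=\max_{\pi'}J_k(\pi')-J_k(\pi)\le2\Gamma$. The first three assumptions are those of [1].

**Assumption 1 (Sparse changes).** At each boundary, at most $\epsilon d$ reward entries and at most $\epsilon Sd$ transition entries change, where $0<\epsilon\le1$.

**Assumption 2 (Observations).** The MDP sequence is fixed in advance and the observations are independent. An observation in deployment $k$ consists of a pair $x\sim\nu_k$, a reward with conditional mean $R_k(x)$, and a successor with conditional law $P_k(\cdot|x)$. Every pair has $\nu_k(x)\ge v>0$.

**Assumption 3 (Occupancy).** For some $\kappa\in[1,d]$, we have $\mu_k^\pi(x)\le\kappa/d$ for all $k,\pi,x$.

**Assumption 4 (Size of the changing entries).** For some $p\in[1/S,1]$, whenever $P_{k+1}(y|x)\ne P_k(y|x)$, both numbers are at most $p$.

Assumption 4 is vacuous for $p=1$, and it never restricts entries that stay fixed. The learner knows $\epsilon,v,\kappa,p$ and the deployment boundaries. After $h$ observations of deployment $k$ it outputs a policy $\pi_{k,h}$. Its expected average loss is
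$$\mathcal R_{K,H}=\frac1{KH}\sum_{k=0}^{K-1}\sum_{h=0}^{H-1}\mathbb E\,\ell_k(\pi_{k,h}).$$
An *informed* learner is also told, at each boundary, the positions of the entries that changed, but not their values.

> **Problem 1.** Determine $\mathcal R^*_{K,H}$, the infimum over learners of the worst-case $\mathcal R_{K,H}$ under Assumptions 1–4. Determine also its counterpart $\mathcal R^\circ_{K,H}$ for informed learners.

The answer depends on an effective sample size, a change rate and an effective number of successors:
$$n=\frac{vH}{\Gamma},\qquad \lambda=\kappa S\epsilon,\qquad D=\max\Big\{1,\frac1{p\Gamma}\Big\}\le S.$$
These determine two history lengths,
$$W=\max\Big\{1,\ \frac{\sqrt D}{\lambda},\ \Big(\frac{D^2}{\lambda^2n}\Big)^{1/3}\Big\},\qquad W^\circ=\max\Big\{1,\frac D\lambda\Big\}.\tag{1}$$
If $W$ equals its third term, then $W^2=(D/\lambda)^2/(nW)$. Hence
$$nW\ge1\quad\Longrightarrow\quad W\le W^\circ\le1/\epsilon.\tag{2}$$
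The loss associated with a history of $w$ deployments is
$$\Psi(w)=\Gamma\min\big\{1,\ (n\min\{K,w\})^{-1/2}\big\}.$$

## III. Our Proposed Algorithm

The algorithm takes a history length $w\ge1$. Set $B=\lceil w\rceil-1$, $G=(B+1)H$ and $L=\log(20SdG^2)$. We describe time $(k,h)$ and suppress these indices.

**▪ Candidate Histories.** Let $b=\min\{B,k\}$. For $0\le m\le b$, window $m$ consists of the last $m$ completed deployments and the $h$ current observations. Let $N_m(x)$ be its number of visits to $x$. Let $\bar R_m(x)$ and $\bar P_m(y|x)$ be its empirical means, set to zero if $N_m(x)=0$. Define
$$\eta_m(x)=\min\{1,L/N_m(x)\},$$
which is nonincreasing in $m$.

**▪ Entrywise History Selection.** Select
$$\hat m(x)=\max\big\{m\le b:\ |\bar R_m(x)-\bar R_l(x)|\le4\sqrt{\eta_l(x)}\ \text{ for all }l\le m\big\},$$
$$\hat m(x,y)=\max\big\{m\le b:\ \big|\bar P_m(y|x)^{1/2}-\bar P_l(y|x)^{1/2}\big|\le2\sqrt{\eta_l(x)}\ \text{ for all }l\le m\big\}.$$
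Put $\hat R(x)=\bar R_{\hat m(x)}(x)$ and
$$\tilde P(y|x)=\begin{cases}\bar P_b(y|x),&\hat m(x,y)=b,\\ \min\{p,\bar P_{\hat m(x,y)}(y|x)\},&\hat m(x,y)<b.\end{cases}\tag{3}$$
With high probability, all unchanged entries of a row keep their empirical frequencies from the same window. Their errors then cancel when summed against a value function.

**▪ Computing the Policy.** Divide each row of $\tilde P$ by its sum to obtain $\hat P$, using the uniform distribution if the sum is zero. Let $\hat Q,\hat V$ be the optimal value functions of $(\hat P,\hat R)$.

> **Algorithm 1 (Entrywise history learning).** At each time $(k,h)$:
> 1. Compute the window statistics from the current deployment and the last $b$ completed ones.
> 2. Select $\hat m(x)$ and $\hat m(x,y)$, and form $\hat R$ and $\hat P$.
> 3. Output a deterministic policy $\hat\pi$ that is greedy for $\hat Q$.

**▪ Informed Variant.** Let $\tau(x,y)$ be the largest $m\le b$ such that $P_j(y|x)$ is constant for $k-m\le j\le k$. Define $\tau(x)$ likewise for rewards. An informed learner knows these ages. If $D=1$, it runs Algorithm 1 unchanged. If $D>1$, it sets $q_0=H\sqrt{w/n}$ and replaces (3) by
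$$\tilde P(y|x)=\begin{cases}\bar P_{\tau(x,y)}(y|x),&\tau(x,y)=b\ \text{ or }\ \tau(x,y)H+h+1>q_0,\\0,&\text{otherwise.}\end{cases}\tag{4}$$

## IV. Main Results

**Theorem 1 (Lower bounds).** *Suppose $\gamma\ge1/2$, $A\ge2$, $\kappa\ge6A$, $p\ge6/S$ and $\epsilon Sd\ge2$. For all $K,H\ge1$,*
$$\mathcal R^*_{K,H}\gtrsim\Psi(W),\qquad \mathcal R^\circ_{K,H}\gtrsim\Psi(W^\circ).$$
*Moreover, a learner whose policies use only the current deployment and the last $B$ completed ones has worst-case loss $\gtrsim\Psi(B+1)$.*

*The hard instances have fixed, known rewards. If $\kappa\le pd$, all their transition probabilities and initial probabilities are at most $p$.*

The conditions on $\kappa$ and $p$ exclude only a constant factor of their ranges. Indeed, a deterministic policy occupies at most $S$ pairs, so Assumption 3 already forces $\kappa\ge A$. If $\epsilon Sd<2$, no transition row can change.

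**Theorem 2 (Matching upper bounds).** *Under Assumptions 1–4, for all $K,H\ge1$, Algorithm 1 with $w\in\{1,W\}$ and its informed variant with $w=W^\circ$ satisfy*
$$\mathcal R_{K,H}\lesssim L^2\,\Psi(w).$$

**Discussion of Theorems 1 and 2.** Write $N=vH$. In this discussion we take $K\ge1/\epsilon$ and omit logarithms and the trivial cap $\Gamma$.

For $p=1$, which is exactly the model of [1], the minimax loss is
$$\Gamma^{3/2}\sqrt{\min\{1,\kappa S\epsilon\}/N}.$$
The bound of [1, Theorem 2] is $\Gamma^2\sqrt{\kappa S\min\{1,S\epsilon\}/N}$, which is larger by at least $\sqrt{S\Gamma}$.

For $p\le1-\gamma$, the minimax loss is
$$\min\Big\{\Gamma^{5/3}\Big(\frac{\lambda p}N\Big)^{1/3},\ \ \Gamma^{7/4}p^{1/4}\sqrt{\frac\lambda N},\ \ \frac{\Gamma^{3/2}}{\sqrt N}\Big\}.$$
The first term applies when data are too scarce to resolve individual entries, so that the changes act as drift. The last is the loss of restarting at each boundary, which is the choice $w=1$.

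The middle term has the following explanation. In $w$ deployments, about $\lambda w$ entries of a typical row change, and each can move by one standard error without being noticed. These moves can share a sign, whereas the sampling errors of $D$ entries add up to only $\sqrt D$ standard errors. History stops helping when $\lambda w\asymp\sqrt D$. An informed learner can avoid this bias and continue until $\lambda w\asymp D$.

**Corollary 1 (Diffuse kernels).** *Fix $A\ge2$, $\gamma\ge1/2$ and $C\ge6$. Consider sequences satisfying Assumptions 1 and 2 in which every transition probability and every initial probability is at most $C/S$. Suppose $S\ge C$, $\epsilon Sd\ge2$, $N=vH\ge1$ and $K\ge1/\epsilon$. Up to logarithmic factors and constants depending on $A,\gamma,C$, the minimax losses on this class are as follows.*

| Learner | Minimax loss |
|---|---|
| Uses only the current deployment | $1/\sqrt N$ |
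| Unrestricted | $\min\{(\epsilon/N)^{1/3},\ S^{1/4}\sqrt{\epsilon/N},\ 1/\sqrt N\}$ |
| Informed | $\sqrt{\epsilon/N}$ |

**Discussion of Corollary 1.** For $N\ge S$, the cube-root term is inactive. History then improves on restarting exactly when $\epsilon\ll S^{-1/2}$, up to logarithms. Throughout this range, unknown locations cost a factor $S^{1/4}$. On the same class, the bound of [1] is $S\sqrt{\epsilon/N}$ for $S\epsilon\le2$ and $\sqrt{S/N}$ otherwise.

## V. Proof of Main Results

Lemmas 1 and 2 give the lower bounds. Lemmas 3–5 control the error of the fitted model in the direction of its own value function. Lemma 6 accumulates these errors, and Lemma 7 converts them into policy loss.

### A. A Family of Hard MDPs

Assume the conditions of Theorem 1. Let $M=\lceil d/\kappa\rceil$, $F=\lceil D\rceil$ and $M'=\max\{M,F\}$. Then $M\le2d/\kappa\le S/3$ and $F\le2/p\le S/3$. We can therefore choose disjoint sets of states
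$$\mathcal X=\{0,\ldots,M-1\},\qquad \mathcal Y_\pm=\{y_j^\pm:j\in\mathbb Z/M'\mathbb Z\}.$$
The reward is $\pm1$ on $\mathcal Y_\pm$ and zero elsewhere. From $\mathcal Y_\pm$, the successor is uniform on the same set. From any state outside the three sets, it is uniform on $\mathcal S$. Let $\rho$ be uniform on $\mathcal X$. Sample every pair with probability $v$, except for one pair in $\mathcal Y_+\times\mathcal A$, which receives the remaining mass.

Each $s\in\mathcal X$ has a sign $\omega_s\in\{\pm1\}$ and a set $Z_s\subseteq\{0,\ldots,F-1\}$. Fix $\delta\in(0,1]$ and a distinguished action $1$. From $(s,a)$, each state of $\mathcal X$ has probability $\gamma/M$, and
$$P(y^\pm_{s+i}\mid s,a)=\frac{1\pm\omega_s\delta\,\mathbf 1\{a=1,\ i\in Z_s\}}{2\Gamma F},\qquad 0\le i<F.\tag{5}$$
Inserting or deleting an element of $Z_s$ changes two entries. These are at most $1/(\Gamma F)\le p$ before and after, so Assumption 4 holds. All entries not given by (5), and all initial probabilities, are at most $1/M\le\kappa/d$.

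**Lemma 1 (Loss in the hard family).** *These MDPs satisfy Assumption 3. If $|Z_s|=r$ for all $s$, and $\Delta=r\delta/F$, then*
$$\ell(\pi)\ge\frac{\Gamma\Delta}{3M}\sum_{s\in\mathcal X}\mathrm{err}_s(\pi),\qquad \mathrm{err}_s(\pi)=\big|\pi(1|s)-\mathbf 1\{\omega_s=1\}\big|.$$

*Proof.* Under any policy, the state conditioned on lying in $\mathcal X$ is uniform there. A given $y\in\mathcal Y_\pm$ is a successor of at most $F$ states of $\mathcal X$. It is therefore entered from the uniform law on $\mathcal X$ with probability at most $(F/M)/(\Gamma F)\le1/M$, and from $\mathcal Y_\pm$ with probability at most $1/M$. Every state thus has probability at most $1/M\le\kappa/d$ at every time.

States in $\mathcal Y_\pm$ have value $\pm\Gamma$. Averaging the Bellman equation over $\mathcal X$ gives
$$J(\pi)=\gamma^2J(\pi)+\frac{\gamma\Delta}M\sum_s\omega_s\pi(1|s).$$
The claim follows because $\gamma/(1-\gamma^2)\ge\Gamma/3$. ∎

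**Lemma 2 (Hidden signs).** *Fix $s\in\mathcal X$ and integers $t\ge1$ and $\sqrt F\le r\le F$. Draw a uniform sign $\omega_s$ and a uniform $r$-subset $Z$ of $\{0,\ldots,F-1\}$, independently of each other and of all other parameters. Suppose $(\omega_s,Z)$ affects at most $t$ of the observed deployments, and that in each of them $Z_s$ is a subset of $Z$ determined by $Z$. If $\Delta=r\delta/F\le(8tn)^{-1/2}$, then any policy computed from the data has $\mathbb E\,\mathrm{err}_s\ge1/5$.*

*Proof.* Condition on all other parameters. Let $\mathbb P_\pm$ be the law of the data given $\omega_s=\pm1$, averaged over $Z$. Let $\mathbb P_0$ be the law with $Z_s=\varnothing$ in the affected deployments.

Fix the sign and take independent copies $Z,Z'$. For one affected observation, let $\Lambda,\Lambda'$ be the corresponding likelihood ratios with respect to $\mathbb P_0$. By (5),
$$\mathbb E_0[\Lambda\Lambda']\le1+\frac{v\delta^2}{\Gamma F}|Z\cap Z'|.\tag{6}$$
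Put $u=tn\delta^2/F$, so that $u\le F/(8r^2)\le1/8$. Multiplying (6) over at most $tH$ independent observations gives
$$1+\chi^2(\mathbb P_\pm\|\mathbb P_0)\le\mathbb E\,e^{u|Z\cap Z'|}=\mathbb E\sum_{I\subseteq Z}(e^u-1)^{|I|}\,\mathbf 1\{I\subseteq Z'\}.$$
Since $\mathbb P(I\subseteq Z')\le(r/F)^{|I|}$, the right side is at most
$$\big(1+(e^u-1)r/F\big)^r\le e^{2ur^2/F}\le e^{1/4}.$$
Thus $\mathrm{TV}(\mathbb P_\pm,\mathbb P_0)\le\frac12(e^{1/4}-1)^{1/2}<0.3$. It follows that $\mathbb E\,\mathrm{err}_s\ge\frac12(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-))\ge1/5$. ∎

**• Proof of Theorem 1.** We bound the loss averaged over a random admissible sequence, which bounds the worst case from below.

*A constant sequence.* Take $r=F$, independent uniform signs, and $\Delta=\min\{1,(8tn)^{-1/2}\}$. By Lemmas 1 and 2, a learner that uses at most $t$ deployments has loss at least $\Gamma\Delta/15$, even if it is informed. Taking $t=\min\{K,B+1\}$ proves the retention bound.

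Now let $w=W$, or $w=W^\circ$ for informed learners. Taking $t=K$ proves the bound $\gtrsim\Psi(w)$ when $K\le51w$.

*A changing sequence.* Suppose $K>51w$, and put
$$r=\min\{F,\lceil\lambda w\rceil\},\qquad E=\lfloor\epsilon Sd/2\rfloor,\qquad T=\lceil rM/E\rceil.$$
Since $\lambda w\ge\sqrt D\ge1$, we have $r\le2\lambda w$ and $r^2\ge D$. As $r^2$ is an integer, $r^2\ge F$. Also $E\ge\epsilon Sd/4$ gives $E/M\ge\lambda/8$. Hence
$$T\le8r/\lambda+1\le17w.$$
Choose $\delta\le1$ so that $\Delta=\min\{r/F,(16Tn)^{-1/2}\}$.

Divide time into cycles of $3T$ deployments. Each cycle starts with all $Z_s$ empty and draws fresh independent uniform signs and uniform target sets of size $r$. Over its first $T$ boundaries, insert the $rM$ target elements, $E$ at a time, in lexicographic order of $(s,i)$. Change nothing at the next $T$ boundaries. Delete the elements in the same way over the last $T$ boundaries. At most $2E\le\epsilon Sd$ entries change at any boundary, so Assumption 1 holds.

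When $w=W^\circ$, we have $r=F$. The positions of the changes are then deterministic, so revealing them gives no information.

In deployments $T,\ldots,2T-1$ of a cycle, all sets have size $r$, and Lemma 2 applies with $t=2T$. Since $K\ge3T$, there are at least $K/6$ such deployments. The average loss is therefore at least $\Gamma\Delta/90$.

If $r<F$, then $w=W$, and the third term in (1) gives
$$r/F\ge\lambda W/(2D)\ge\tfrac12(nW)^{-1/2}.$$
So $\Delta\gtrsim\min\{1,(nw)^{-1/2}\}$ in all cases. ∎

**Remark (Merging equivalent states loses the gain).** All states of $\mathcal Y_+$ have the same rewards and transitions, as do those of $\mathcal Y_-$. Suppose a learner records only which of $\mathcal X,\mathcal Y_+,\mathcal Y_-$ contains each successor. The right side of (6) can then be replaced by $1+v\Delta^2/\Gamma$, so Lemma 2 holds without the condition $r\ge\sqrt F$. For $n\ge F^2$, the proof above with $r=1$ gives loss $\gtrsim\Psi(\max\{1,1/\lambda\})$, which is the rate for $p=1$. An optimal learner must therefore distinguish states that are equivalent for control.

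### B. Concentration and Entrywise Estimation

Fix an admissible sequence and a time $(k,h)$. Write $P=P_k$, $R=R_k$ and $Pf(x)=\sum_yP(y|x)f(y)$. Define
$$C_x=\{y:\tau(x,y)<b\},\qquad \eta_{xy}=\eta_{\tau(x,y)}(x),\qquad \theta_m=\frac{LH}{n(mH+h+1)}.$$
Under rule (3), let $U_x=\mathcal S\setminus C_x$. Under rule (4), let $U_x$ be the set of successors in the first case of (4). Neither set depends on the data. Let $\bar\eta_x$ be the maximum of $\eta_b(x)$ and all $\eta_{xy}$ with $y\in U_x$. Finally, put
$$\mathcal N_x(f)=\sum_{y\in U_x}\big(\bar P_{\tau(x,y)}(y|x)-P(y|x)\big)f(y),\qquad \|f\|_x^2=\sum_{y\in U_x}P(y|x)f(y)^2\eta_{xy},$$
$$f_x=\hat V-P\hat V(x),\qquad \sigma_x^2=\sum_yP(y|x)f_x(y)^2.$$
Note that $\|f_x\|_\infty\le2\Gamma$.

**Lemma 3 (Concentration).** *With probability at least $1-1/G$, the following hold for all $x,y$.*

*(a) $\Gamma\eta_m(x)\le9\theta_m$ for all $m\le b$.*

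*(b) $|\bar R_m(x)-R(x)|\le2\sqrt{\eta_m(x)}$ for $m\le\tau(x)$, and*
$$\big|\bar P_m(y|x)^{1/2}-P(y|x)^{1/2}\big|\le\sqrt{\eta_m(x)}\quad\text{for }m\le\tau(x,y).$$
*The last inequality also holds for $m=b$ with the set $C_x$ in place of $y$.*

*(c) If $\bar\eta_x<1$, then $|\mathcal N_x(1)|\lesssim\sqrt{\bar\eta_x}$ and $|\mathcal N_x(f_x)|\lesssim\|f_x\|_x+\Gamma\bar\eta_x$.*

*Proof.* (a) Let $q=mH+h$. The claim is that $\eta_m(x)\le9L/(v(q+1))$. If $vq<8L$, the right side is at least one. Otherwise, Chernoff's inequality gives $N_m(x)\ge vq/2$ except with probability $e^{-L}$, which suffices.

For the rest, condition on all sampled pairs.

(b) The bounds are trivial when $\eta_m(x)=1$. Otherwise, the reward bound follows from Hoeffding's inequality. The mean $\bar z$ of $j$ independent Bernoulli($z$) variables satisfies $\mathrm{kl}(\bar z\|z)\le L/j$ except with probability $2e^{-L}$. Since $\mathrm{kl}(\bar z\|z)\ge(\sqrt{\bar z}-\sqrt z)^2$, the transition bound follows. It applies to $C_x$ because the mass of the complement of $C_x$ is constant over window $b$.

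(c) Here all relevant counts exceed $L$. Fix a function $f$. For a visit $i$ to $x$ with successor $y_i$, let
$$\xi_i=\frac{f(y_i)}{N_{\tau(x,y_i)}(x)}$$
if $y_i\in U_x$ and $i$ belongs to window $\tau(x,y_i)$, and let $\xi_i=0$ otherwise. These variables are independent. Because each entry is constant over its own window,
$$\sum_i(\xi_i-\mathbb E\xi_i)=\mathcal N_x(f),\qquad \sum_i\mathbb E\xi_i^2=\frac{\|f\|_x^2}L,\qquad |\xi_i|\le\frac{\|f\|_\infty\bar\eta_x}L.$$
Bernstein's inequality gives, except with probability $2e^{-L}$,
$$|\mathcal N_x(f)|\le\sqrt2\,\|f\|_x+2\|f\|_\infty\bar\eta_x.\tag{7}$$
This covers $f=1$.

The function $f_x$ depends on the data at $x$. To remove this dependence, let $Q^u$, for $|u|\le\Gamma$, be the fixed point of the fitted Bellman optimality operator with its output at coordinate $x$ replaced by $u$. Put $V^u(s)=\max_aQ^u(s,a)$. Contraction gives
$$\|V^u\|_\infty\le\Gamma,\qquad\|V^u-V^{u'}\|_\infty\le|u-u'|,\qquad V^{\hat Q(x)}=\hat V.$$
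For fixed $u$, the function $V^u$ uses only outcomes at other pairs, so it is independent of the outcomes at $x$. We may thus apply (7) to $f^u=V^u-PV^u(x)$ for the $2G+1$ values $u=j\Gamma/G$, $|j|\le G$.

One of these satisfies $\|f^u-f_x\|_\infty\le2\Gamma/G\le2\Gamma\bar\eta_x$, because $N_b(x)\le G$. For any $f$, we have $\|f\|_x\le\|f\|_\infty$ and
$$|\mathcal N_x(f)|\le(2+|\mathcal N_x(1)|)\|f\|_\infty\lesssim\|f\|_\infty.$$
Applying these two bounds to $f^u-f_x$ proves (c).

The total failure probability is at most $15SdG\,e^{-L}\le1/G$. ∎

We work on this event from now on. Let $g_x=\sum_{y\notin U_x}|\tilde P(y|x)-P(y|x)|$.

**Lemma 4 (Entrywise errors).** *We have $|\hat R(x)-R(x)|\le6\sqrt{\eta_{\tau(x)}(x)}$, and $\tilde P(y|x)=\bar P_{\tau(x,y)}(y|x)$ for $y\in U_x$. Under rule (3),*
$$|\tilde P(y|x)-P(y|x)|\le6\sqrt{P(y|x)\eta_{xy}}+9\eta_{xy}\quad\text{for }y\in C_x,\tag{8}$$
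$$g_x\le4p|C_x|+2\eta_b(x).\tag{9}$$

*Proof.* Write $\tau=\tau(x,y)$. By Lemma 3(b), window $\tau$ passes every comparison with a shorter window, so $\hat m(x,y)\ge\tau$. This proves the claim on $U_x$ for rule (3). For rule (4) it holds by definition.

Comparing the selected window with window $\tau$ gives
$$\big|\bar P_{\hat m(x,y)}(y|x)^{1/2}-P(y|x)^{1/2}\big|\le3\sqrt{\eta_{xy}}.$$
The same argument gives the reward bound. For $y\in C_x$, Assumption 4 gives $P(y|x)\le p$, so truncation at $p$ cannot increase the error. This proves (8).

For (9), sum $|\tilde P-P|\le p+\bar P_b+P$ over $C_x$. Then use $P(C_x|x)\le p|C_x|$ and, from Lemma 3(b), $\bar P_b(C_x|x)\le2P(C_x|x)+2\eta_b(x)$. ∎

**Lemma 5 (Error of a normalized row).** *For every $x$,*
$$|(\hat P-P)\hat V(x)|\lesssim\|f_x\|_x+\Gamma\bar\eta_x+\beta_x,$$
*where*
$$\beta_x=\sum_{y\notin U_x}|\tilde P(y|x)-P(y|x)|\,|f_x(y)|+\Gamma\min\{g_x,g_x^2\}\le3\Gamma g_x.$$

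*Proof.* The left side is at most $2\Gamma$, so we may assume $\bar\eta_x<1$. Let $z=\sum_y\tilde P(y|x)$.

If $z\ge1/2$, then $Pf_x(x)=0$ shows that the left side equals $|(\tilde P-P)f_x(x)|/z$. Split this sum into $U_x$ and its complement, and apply Lemmas 3(c) and 4.

If $z<1/2$, then $|\mathcal N_x(1)|+g_x>1/2$. Hence $\bar\eta_x\gtrsim1$ or $g_x\ge1/4$. In either case the right side is $\gtrsim\Gamma$. ∎

### C. Accumulation across Deployments

Let $\Theta_1=\sum_{m<B}\theta_m$ and $\Theta_{1/2}=\sum_{m<B}\sqrt{\theta_m}$. Write $\operatorname{avg}$ for the average over $k<K$ and $h<H$.

**Lemma 6 (Counting by age).** *If $0\le\mu(x)\le\kappa/d$ and $\phi\ge0$, then*
$$\sum_x\mu(x)\sum_{y\in C_x}\phi(\tau(x,y))\le\lambda\sum_{m<B}\phi(m),\qquad \sum_{x:\tau(x)<b}\mu(x)\phi(\tau(x))\le\frac\lambda D\sum_{m<B}\phi(m).$$
*Moreover,*
$$\operatorname{avg}\Theta_1\le\frac{L^2}n,\qquad \operatorname{avg}\Theta_{1/2}\le2\sqrt{\frac{LB}n},\qquad \operatorname{avg}\sqrt{\theta_b}\le4\sqrt{\frac L{n\min\{K,w\}}}.$$

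*Proof.* All entries of a given age $m<b$ changed at the same boundary. There are at most $\epsilon Sd$ such transition entries and $\epsilon d$ such reward entries. This proves the first two bounds, since $\kappa\epsilon=\lambda/S\le\lambda/D$.

As $m<B$ and $h<H$ vary, $mH+h+1$ runs once through $1,\ldots,BH$. The bounds on $\Theta_1$ and $\Theta_{1/2}$ follow from $\sum_{q\le G}q^{-1}\le L$ and $\sum_{q\le j}q^{-1/2}\le2\sqrt j$. The latter inequality also gives $\operatorname{avg}\sqrt{\theta_k}\le2\sqrt{L/(nK)}$ and $\operatorname{avg}\sqrt{\theta_B}\le2\sqrt{L/(n(B+1))}$. Since $b\in\{k,B\}$ and $B+1\ge w$, the last bound follows. ∎

### D. From Bellman Error to Policy Loss

Let $e(x)=|R(x)+\gamma P\hat V(x)-\hat Q(x)|$, so that
$$e(x)\le|\hat R(x)-R(x)|+\gamma|(\hat P-P)\hat V(x)|.\tag{10}$$

**Lemma 7 (Policy comparison and total variance).** *If $\pi^*$ is optimal in deployment $k$, then $\ell_k(\hat\pi)\le\Gamma\langle\mu_k^{\pi^*}+\mu_k^{\hat\pi},e\rangle$. Also, for any occupancy $\mu=\mu_k^\pi$ and any $\alpha,\xi\ge0$,*
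$$\langle\mu,e\rangle\le\alpha\sqrt{\gamma\langle\mu,\sigma^2\rangle/\Gamma}+\xi\quad\Longrightarrow\quad\langle\mu,e\rangle\le5\alpha+4\alpha^2+2\xi.\tag{11}$$

*Proof.* Every occupancy satisfies, for all functions $\phi$ on $\mathcal S$,
$$\sum_{x=(s,a)}\mu(x)\big[\phi(s)-\gamma P\phi(x)\big]=(1-\gamma)\rho^\top\phi.\tag{12}$$
Let $\psi(x)=\hat V(s)-\gamma P\hat V(x)$. Then $\Gamma\langle\mu,\psi\rangle=\rho^\top\hat V$. We have $\psi\ge R-e$ everywhere, and $\psi\le R+e$ on the actions of $\hat\pi$. Averaging these inequalities under $\mu_k^{\pi^*}$ and $\mu_k^{\hat\pi}$, respectively, proves the first claim.

Next, (12) with $\phi=\hat V^2$ gives
$$\gamma\langle\mu,\sigma^2\rangle\le\sum_x\mu(x)\big[\hat V(s)^2-(\gamma P\hat V(x))^2\big]\le2\Gamma\langle\mu,|\psi|\rangle.$$
Since $\psi\ge-1-e$, we have $|\psi|\le\psi+2+2e$. Also $\langle\mu,\psi\rangle\le1$. Hence $\gamma\langle\mu,\sigma^2\rangle/\Gamma\le6+4\langle\mu,e\rangle$. Now (11) follows from $2\alpha\sqrt{\langle\mu,e\rangle}\le2\alpha^2+\langle\mu,e\rangle/2$. ∎

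**• Proof of Theorem 2.** The claim is trivial if $nw<1$, so assume $nw\ge1$. If $D=1$ and $w=W^\circ$, then (1) and (2) give $W=W^\circ$, and the informed case reduces to the uninformed one.

*Step 1: a bound at each time.* Fix an occupancy $\mu$ and let $\zeta_x=\sum_{y\in C_x}\eta_{xy}$. Lemmas 3(a), 4 and 6 give
$$\Gamma\langle\mu,\zeta\rangle\le9\lambda\Theta_1,\qquad \langle\mu,|\hat R-R|\rangle\lesssim\sqrt{\theta_b}+(\lambda/D)\Theta_{1/2}.$$

Under rule (3), $\bar\eta_x=\eta_b(x)$ and $\|f_x\|_x\le\sigma_x\sqrt{\eta_b(x)}$. We have three bounds on $\beta_x$:
$$\beta_x\lesssim\sigma_x\sqrt{\zeta_x}+\Gamma\zeta_x,\qquad \beta_x\lesssim\Gamma\sqrt p\sum_{y\in C_x}\sqrt{\eta_{xy}}+\Gamma\zeta_x,\qquad \beta_x\lesssim\Gamma p|C_x|+\Gamma\eta_b(x).$$
The first follows from (8) and Cauchy–Schwarz, which also give $g_x\le6\sqrt{\zeta_x}+9\zeta_x$ and hence $\min\{g_x,g_x^2\}\lesssim\zeta_x$. The other two follow from $\beta_x\le3\Gamma g_x$, using (8) and (9) respectively.

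Under rule (4), the bound $P(y|x)\le p$ on $C_x$ and Lemma 3(a) give
$$\|f_x\|_x\le\sigma_x\sqrt{\eta_b(x)}+2\Gamma\sqrt{p\zeta_x},\qquad \Gamma\bar\eta_x\le9\theta_b+\frac{9LH}{nq_0},\qquad \beta_x\le3\Gamma p\,|\mathcal S\setminus U_x|.$$

Insert these estimates into Lemma 5 and (10), and average under $\mu$ using Cauchy–Schwarz and Lemma 6. Then apply (11). We take $\alpha\asymp\sqrt{\theta_b}+\sqrt{\lambda\Theta_1}$ with the first bound on $\beta_x$, and $\alpha\asymp\sqrt{\theta_b}$ otherwise. The result is
$$\langle\mu,e\rangle\lesssim\sqrt{\theta_b}+\theta_b+(\lambda/D)\Theta_{1/2}+X.\tag{13}$$
Under rule (3), $X$ may be any of
$$X_1=\sqrt{\lambda\Theta_1}+\lambda\Theta_1,\qquad X_2=\lambda\sqrt{p\Gamma}\,\Theta_{1/2}+\lambda\Theta_1,\qquad X_3=\lambda p\Gamma B.$$
Under rule (4), it is
$$X_4=\sqrt{\lambda p\Gamma\,\Theta_1}+\frac{LH}{nq_0}+\lambda p\Gamma\,\big|\{m\ge0:mH+h+1\le q_0\}\big|.$$

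Now apply the first claim of Lemma 7. Since $\ell_k\le2\Gamma$ and $\min\{1,\theta_b\}\le\sqrt{\theta_b}$, the term $\theta_b$ in (13) can be dropped. The failure event contributes at most $2\Gamma/G\le2\Gamma(nw)^{-1/2}$, because $G\ge nw\ge1$. By Lemma 6, it remains to prove
$$\operatorname{avg}\big[(\lambda/D)\Theta_{1/2}+X\big]\lesssim L^2(nw)^{-1/2}.\tag{14}$$

*Step 2: the regimes.* If $w=1$, then $B=0$ and every $C_x$ is empty. In that case $\Theta_{1/2}=0$ and (13) holds with $X=0$.

Let $w>1$. By (1) and (2), $\lambda/D\le1/w$. Since $B<w$, the first term of (14) is at most $2\sqrt{L/(nw)}$. For the second term there are three cases.

1. *Rule (3) with $W=\sqrt D/\lambda$.* Comparison with the third term of (1) gives $nW\ge D$. Thus $\lambda/n=\sqrt D/(nW)\le(nW)^{-1/2}$, and so $\operatorname{avg}\lambda\Theta_1\le L^2(nW)^{-1/2}$. If $D=1$, use $X_1$, whose first term averages to at most $L\sqrt{\lambda/n}=L(nW)^{-1/2}$. If $D>1$, use $X_2$. Here $\lambda\sqrt{p\Gamma}=1/W$, so its first term averages to at most $2\sqrt{L/(nW)}$.

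2. *Rule (3) with $W>\sqrt D/\lambda$.* Now $W^3=D^2/(\lambda^2n)$, and $W\le D/\lambda$ forces $D>1$. Hence $X_3\le\lambda W/D=(nW)^{-1/2}$.

3. *Rule (4).* Here $w=D/\lambda$ and $\lambda p\Gamma=1/w$. The cardinality in $X_4$ averages to at most $q_0/H=\sqrt{w/n}$. Each of the three terms of $X_4$ therefore averages to at most $L(nw)^{-1/2}$.

This proves (14). ∎

**• Proof of Corollary 1.** In this class every state has probability at most $C/S$ at every time. Assumptions 3 and 4 thus hold with $\kappa=CA$ and $p=C/S$. Since $\kappa=pd$, the instances of Theorem 1 belong to the class. Substitute $n\asymp N$, $\lambda\asymp S\epsilon$ and $D\asymp S$ into Theorems 1 and 2, and use (2) to remove the dependence on $K$. ∎

## VI. Conclusion

We determined the minimax loss of policy tracking under sparse model changes, with and without knowledge of the change locations. The useful length of history depends on the size of the changing entries as well as their number. For diffuse kernels and large samples, the range $\epsilon\lesssim1/S$ of [1] extends to $\epsilon\lesssim1/\sqrt S$ and no further, and unknown locations cost a factor $S^{1/4}$. Our upper and lower bounds differ by a factor $L^2$, and the algorithm sets its history length using $\epsilon,v,\kappa$ and $p$. Closing the logarithmic gap and adapting to these parameters remain open.
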